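# A Logarithmic Trust Region Is Asymptotically Minimax Optimal for Large-Batch Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouftini and Benzaouia [2026] proposed to reuse each batch of $N$ trajectories until the trajectory KL divergence reaches a threshold of order $\ln N$. We ask whether such a rule is the best that any algorithm can do, and we determine the minimax number of batches, including its leading constant. The setting is episodic MDPs with returns in $[0,1]$ and Lipschitz $d$-parameter policy classes, such as fixed-covariance Gaussian or softmax networks, with unrestricted computation. Suppose that $\varepsilon\to0$, that $N\ge(d/\varepsilon^2)^{1+c}$ for a fixed $c>0$, and that $\ln N\le\min(d^{1/3},\varepsilon^{-1/4})$. Finding a policy that no unit trust-region step improves by more than $\varepsilon$ then takes $(1+o(1))/(\varepsilon\sqrt{2\delta^*})$ batches in the worst case, where

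$$
\delta^*=\tfrac12\ln\frac{N\varepsilon^2}{d}\ \text{ if }N\le\frac d{\varepsilon^{4}},\qquad 
\delta^*=\Big(\sqrt{\ln(N/d)}-\sqrt{\ln(1/\varepsilon)}\Big)^2\ \text{ otherwise.}
$$

The same $\delta^*$ gives the exact minimax cost of reaching a fixed optimality gap under a finite-step gradient domination condition. An on-policy method with stopping threshold just below $\delta^*$ attains both bounds. The lower bounds hold for all algorithms, including those that replay data and choose actions arbitrarily. Methods that only ascend PPO's per-step surrogate can need $\Omega(\varepsilon^{-2})$ updates, even with infinite data.

## 1 INTRODUCTION

On-policy reinforcement learning alternates between collecting a batch of trajectories and optimizing a surrogate built from that batch. The trajectories of one batch can be collected in parallel, but successive batches cannot. With many parallel simulators, the number of batches becomes the bottleneck. It depends on how far the policy can move per batch.

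Bouftini and Benzaouia [2026] propose a rule for this distance. They stop the inner loop of PPO [Schulman et al., 2017] when the KL divergence between trajectory distributions exceeds a threshold $\delta$. They set $\delta$ proportional to $\ln(N/c_0)$, with $c_0$ a free parameter, and report that the resulting method outperforms many later ones.

Their derivation uses a necessary sample-size condition for importance sampling toward one fixed target [Chatterjee and Diaconis, 2018]. Such a condition does not show that the rule is safe when the target is selected using the same batch. It also places no limit on other methods. An algorithm might extrapolate, learn a model, keep old data, or explore with a different policy. The question behind the proposal is therefore a minimax one: *how much progress can any algorithm make per batch, and does on-policy optimization with a single threshold achieve it?*

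We answer this question to first order, for batches polynomially larger than $d/\varepsilon^2$ (Assumption 2 gives the exact range). Our contributions are as follows:

- We show that a trajectory-level surrogate is uniformly accurate up to any fixed fraction of an explicit threshold $\delta^*$. The resulting on-policy algorithm has a batch complexity independent of the horizon. Its inner optimization is by exhaustive search.
- We prove a lower bound with the same leading constant for every algorithm. It holds at every horizon, already for Gaussian policies and known linear dynamics.
- We obtain an exact scaling law with a transition at $N=d/\varepsilon^4$. Below the transition, $c_0=d/\varepsilon^2$ and the coefficient of the logarithm is $\frac12$.
- We show that no choice of threshold lets exact ascent on the per-step surrogate attain this law.

The lower bound is the main step. The entire benefit of a larger batch is a factor of order $\sqrt{\ln N}$, so a bound that is tight only up to logarithms cannot confirm or refute the proposed rule.

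## 2 BACKGROUND AND NOTATION

We consider episodic MDPs with horizon $T$, whose states include the time index. Rewards may be random, and the return $R$ lies in $[0,1]$. A policy $\pi_\theta$ has trajectory law $P^\theta$ and expected return $J(\theta)$. We write $J^*=\sup_{\theta\in\Theta}J(\theta)$. The Euclidean norm is $|\cdot|$, the standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

Policies have densities

$$
\pi_\theta(a\mid s)=\exp\big(\langle\eta_\theta(s),\phi(a)\rangle-\psi(\eta_\theta(s))\big),\qquad \nabla^2\psi\preceq I, \tag{1}
$$

with respect to a base measure. This covers Gaussian policies with fixed covariance, where $\eta_\theta$ is the standardized mean. It also covers softmax policies, where $\eta_\theta$ is the vector of logits. Define the *trajectory distance* by

$$
D(\theta,\theta')^2=\sum_{t=0}^{T-1}\sup_{s_t}|\eta_\theta(s_t)-\eta_{\theta'}(s_t)|^2 .
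$$

Both trajectory KL divergences are at most $D^2/2$. Equality holds for Gaussian policies whose means differ by a state-independent amount. Our trust regions are the sets $\{D^2/2\le\delta\}$.

**Assumption 1 (Policy class).** The policies have the form (1), $\Theta\subseteq[-1,1]^d$, and $D(\theta,\theta')\le\varepsilon^{-2}|\theta-\theta'|$.

The Lipschitz bound serves only to control covering numbers. No smoothness is required of $\eta_\theta$.

**Protocol.** The learner knows the policy class and has unlimited computation. In each round it chooses $N$ behavior policies using all earlier data, and observes one episode of each. These behavior policies are arbitrary and need not belong to the class. After $K$ rounds it outputs some $\hat\theta\in\Theta$.

The best gain available from a unit step is

$$
G(\theta)=\sup\{J(\theta')-J(\theta):\ \theta'\in\Theta,\ D(\theta,\theta')\le1\}.
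$$

**Definition 1.** A parameter $\theta$ is an *$\varepsilon$-local optimum* if $G(\theta)\le\varepsilon$. An instance is *$(\varepsilon,\Delta)$-dominated* if $G(\theta)\ge\varepsilon\,(J^*-J(\theta))$ whenever $J^*-J(\theta)\ge\Delta$.

The second condition is a finite-step analogue of the gradient domination assumptions used to prove global convergence of policy gradient methods [Yuan et al., 2022].

Let $K_{\rm loc}(\varepsilon,d,N)$ be the least $K$ such that, for every class satisfying Assumption 1, some $K$-round algorithm finds an $\varepsilon$-local optimum with probability at least $2/3$ in every MDP. Define $K_{\rm glob}(\varepsilon,d,N;\Delta)$ in the same way, for $(\varepsilon,\Delta)$-dominated instances and the goal $J^*-J(\hat\theta)\le\Delta$.

**Assumption 2 (Large-batch regime).** We consider a sequence of triples $(\varepsilon,d,N)$ with $\varepsilon\to0$ such that, for a fixed $c>0$,

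$$
N\ge(d/\varepsilon^2)^{1+c},\qquad \ln N\le\min(d^{1/3},\varepsilon^{-1/4}).
$$

All limits are taken along this sequence, and inequalities are asserted sufficiently far along it. Implied constants may depend on $c$, on $\Delta$, and on a fixed slack $\alpha\in(0,1/20]$.

Put $\Lambda=\ln N$, $\ell_N=\ln(N/d)$ and $\ell_\varepsilon=\ln(1/\varepsilon)$. Define

$$
\delta^*=\max_{0<\lambda\le1}\Big(\frac{\ell_N}{1+\lambda}-\frac{\ell_\varepsilon}{\lambda}\Big)=
\begin{cases}\frac12\ell_N-\ell_\varepsilon,&\ell_N\le4\ell_\varepsilon,\\[2pt] (\sqrt{\ell_N}-\sqrt{\ell_\varepsilon})^2,&\ell_N\ge4\ell_\varepsilon,\end{cases}
\qquad r=\sqrt{2\delta^*}. \tag{2}
$$

Assumption 2 gives $\frac c{1+c}\Lambda\le r^2\le2\Lambda$, $\ \varepsilon r\to0$ and $1/\varepsilon\le\sqrt N$.

## 3 METHODOLOGY

All proofs are in Appendix A.

### 3.1 CONSTRUCTION OF THE SURROGATE OBJECTIVE

For a behavior parameter $\theta$ and a target $\theta'$, the trajectory weight is $W=\prod_t\pi_{\theta'}(a_t|s_t)/\pi_\theta(a_t|s_t)$. Its moments are controlled by $D$ at every horizon.

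**Lemma 1.** *For policies of the form (1) and every $\lambda>0$, we have $\mathbb E_\theta W^{1+\lambda}\le e^{\lambda(1+\lambda)D(\theta,\theta')^2/2}$. Moreover, $|J(\theta)-J(\theta')|\le D(\theta,\theta')/2$.*

Given a batch from $\pi_\theta$, we use the truncated surrogate

$$
\hat J(\theta')=\frac1N\sum_{i=1}^NR_i\min(W_i,\bar W),\qquad \bar W=\frac{\varepsilon N}{d\Lambda^2}. \tag{3}
$$

By Assumption 1, there is a set $\Theta_0\subseteq\Theta$ that contains the initial parameter, is an $\varepsilon^2$-net for $D$, and satisfies $\ln|\Theta_0|=O(d\Lambda)$.

**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $1-e^{-d\Lambda}$,*

$$
\max\big\{|\hat J(\theta')-J(\theta')|:\ \theta'\in\Theta_0,\ \tfrac12D(\theta,\theta')^2\le(1-\alpha)\delta^*\big\}=o(\varepsilon),
$$

*uniformly over the MDP, the class and the behavior parameter $\theta$.*

Since the bound holds for all targets at once, the target may be chosen using the batch.

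### 3.2 OPTIMIZING WITH A STOPPING THRESHOLD

Algorithm 1 (Appendix B) repeatedly takes the best unit step on $\hat J$. When it nears the boundary of the trust region, it discards the batch and samples from its current policy. It terminates when the best estimated gain is at most a tolerance $\varepsilon_0$.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $\delta=(1-\alpha)\delta^*$. In every MDP, each of the following holds with probability $1-o(1)$.*

*(a) With $\varepsilon_0=(1-\alpha)\varepsilon$, it returns an $\varepsilon$-local optimum within $(1+4\alpha)/(\varepsilon r)$ batches.*

*(b) Fix $\Delta\in(0,1)$ and take $\varepsilon_0=(1-\alpha)\Delta\varepsilon$. On an $(\varepsilon,\Delta)$-dominated instance, it reaches $J^*-J\le\Delta$ within $\lceil(1+4\alpha)\ln(1/\Delta)/(\varepsilon r)\rceil$ batches.*

*In both cases, every step it takes increases $J$.*

### 3.3 A SPEED LIMIT FOR ALL ALGORITHMS

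**Theorem 2.** *Let Assumption 2 hold and let $T\ge1$ be arbitrary. In each case below there is a Gaussian policy class with convex $\Theta$ satisfying Assumption 1, and a family of horizon-$T$ MDPs with common linear dynamics, with the stated property.*

*(a) Fix $x\in(0,1)$. Every algorithm using at most $x/(\varepsilon r)$ batches finds an $\varepsilon$-local optimum with probability $o(1)$ on some member of the family.*

*(b) Fix $\Delta\in(0,1)$ and $0<x<\ln(1/\Delta)$. All members are $(\varepsilon,\Delta)$-dominated, and every algorithm using at most $x/(\varepsilon r)$ batches achieves $J^*-J(\hat\theta)\le\Delta$ with probability $o(1)$ on some member.*

The hard instance has a long ridge of slope about $\varepsilon$. The ridge consists of links of length about $r$, and each link points along a hidden direction. The reward carries information about the next direction only when the final state passes a gate far along the current one. The position and height of the gate are matched to the truncation in (3). At the end of a link, the gate supplies enough signal to rule out a local optimum. A learner that does not know the current direction gains only $o(1)$ nats through it in a whole batch, whatever actions it chooses.

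Two further devices keep the constant sharp. Old directions fade out slowly, so that their parameters can be reused at little extra path length. In addition, the initial state selects one of roughly $d$ independent copies of the problem, so that each copy receives roughly $N/d$ episodes per batch.

## 4 RESULTS

### 4.1 SCALING LAW

Letting $\alpha\downarrow0$ in Theorem 1 and combining with Theorem 2 gives the main result.

**Theorem 3.** *Under Assumption 2, for every fixed $\Delta\in(0,1)$,*

$$
K_{\rm loc}=\frac{1+o(1)}{\varepsilon\sqrt{2\delta^*}},\qquad K_{\rm glob}=(1+o(1))\,\frac{\ln(1/\Delta)}{\varepsilon\sqrt{2\delta^*}} .
$$

Thus $\delta^*$ is the divergence that the best algorithm covers per batch in the worst case. Within Assumption 2, it takes the following values.

| Batch size | Optimal threshold |
|---|---|
| $N\le d/\varepsilon^4$ | $\frac12\ln(N\varepsilon^2/d)$ |
| $N\ge d/\varepsilon^4$ | $\big(\sqrt{\ln(N/d)}-\sqrt{\ln(1/\varepsilon)}\big)^2$ |
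| $\ln(d/\varepsilon)=o(\ln N)$ | $(1-o(1))\ln N$ |

In the first row, the variance of the weights limits the step. In the second, the limit comes from outcomes that have probability about $\varepsilon$ under the target but are almost absent from the batch. The third row is a limiting case of the second, and recovers the rule suggested by Chatterjee and Diaconis [2018].

### 4.2 COMPARISON WITH OFF-POLICY METHODS

Algorithm 1 deploys one policy per batch and keeps no old data. Theorem 2 permits $N$ different behavior policies per batch, arbitrary actions, replay, and knowledge of the dynamics. In the regime of Assumption 2, these resources together improve the worst-case number of batches by a factor of only $1+o(1)$.

### 4.3 THE PER-STEP SURROGATE

TRPO [Schulman et al., 2015] and PPO are based on the surrogate

$$
L_\theta(\theta')=J(\theta)+\sum_{t}\mathbb E_{s_t\sim P^\theta}\,\mathbb E_{a\sim\pi_{\theta'}(\cdot|s_t)}\big[A^{\pi_\theta}(s_t,a)\big],
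$$

where $A^{\pi_\theta}$ is the advantage function. PPO's exact clipped objective is at most $(L_\theta(\theta')-J(\theta))/T$ and vanishes at $\theta'=\theta$. Any update that does not decrease it therefore satisfies $L_\theta(\theta')\ge J(\theta)$.

**Theorem 4.** *For all small $\varepsilon$ there is an instance with $T=2$ and a one-parameter Gaussian class satisfying Assumption 1, with the following property. Every sequence with $\theta_0=0$ and $L_{\theta_k}(\theta_{k+1})\ge J(\theta_k)$ needs at least $1/(800\varepsilon^2)$ updates to reach an $\varepsilon$-local optimum.*

This holds for every clipping range, learning rate and stopping threshold. Attaining Theorem 3 thus depends on the surrogate as well as on the stopping rule.

## 5 RELATED WORK

**Importance sampling and batch reuse.** The sample size of importance sampling has been described through the KL divergence [Chatterjee and Diaconis, 2018] and through the second moment of the weights [Agapiou et al., 2017]. Truncated weights are studied by Ionides [2008]. The bias–variance argument behind Lemma 2 is the truncated-mean argument of Bubeck et al. [2013], which Papini et al. [2019] applied to policy optimization. Metelli et al. [2018] optimize a trajectory-level surrogate on each batch, and Montenegro et al. [2026] prove gains from reusing older batches. Our upper bound combines these tools with the stopping rule of Bouftini and Benzaouia [2026]. What is new is that the resulting threshold is optimal among all algorithms.

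**Lower bounds.** Paczolay et al. [2026] and Cesani et al. [2026] bound the total number of trajectories needed in policy optimization. Huang et al. [2022] count deployments in linear MDPs, where the cost comes from exploring along the horizon. For smooth nonconvex optimization in high dimension, Zhou et al. [2025] show that polynomially many parallel queries do not improve the order of the number of rounds. Bubeck et al. [2019] reuse Gaussian samples within a ball for parallel convex optimization. None of these works determines the dependence on the batch size to leading order.

Chains of hidden directions go back to Nemirovski [1994], and gated chains appear in Carmon et al. [2020] and Arjevani et al. [2023]. A hidden path over a background that slopes toward its start comes from lower bounds for local search [Aldous, 1983], as does the use of a clock coordinate [Zhang, 2006].

## 6 DISCUSSION AND LIMITATIONS

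For large batches, on-policy optimization with one logarithmic threshold is minimax optimal to first order, provided that it uses a trajectory-level surrogate. No clipping factor or mixing assumption enters the threshold.

The result has four main limitations. First, it counts batches and not computation, and the inner step of Algorithm 1 is an exhaustive search. Second, $D$ takes a supremum over states, so it can be more conservative than a KL divergence estimated on the batch. Learned Gaussian covariances are also not covered. Third, we do not treat batch sizes near or below $d/\varepsilon^2$. In particular, the theorem does not explain experiments with $N=16$. Fourth, this is a worst-case result, and structured problems may allow much longer steps.

## A PROOF OF THEOREMS AND LEMMAS

### A.1 THE UPPER BOUND

*Proof of Lemma 1.* Fix a state, and write $\eta'=\eta_{\theta'}(s)$ and $e=\eta'-\eta_\theta(s)$. The logarithm of the conditional $(1+\lambda)$-th moment of the one-step ratio is

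$$
\psi(\eta'+\lambda e)-(1+\lambda)\psi(\eta')+\lambda\psi(\eta'-e)\le\tfrac12(\lambda^2+\lambda)|e|^2,
$$

by Taylor's theorem at $\eta'$. Conditioning backward in time proves the moment bound. The one-step KL divergence is at most $|e|^2/2$ in either direction. The chain rule and Pinsker's inequality give the second claim. □

*Proof of Lemma 2.* The maximizer in (2) is $\lambda=\min\{1,\sqrt{\ell_\varepsilon}/(\sqrt{\ell_N}-\sqrt{\ell_\varepsilon})\}$, which is at least $\Lambda^{-1/2}$. Put $\beta=e^{\lambda(1+\lambda)(1-\alpha)\delta^*}\bar W^{-\lambda}$. Since $\lambda(1+\lambda)\delta^*=\lambda\ell_N-(1+\lambda)\ell_\varepsilon$,

$$
\ln\beta=-\ell_\varepsilon-\lambda\big((1+\lambda)\alpha\delta^*-2\ln\Lambda\big),
$$

so $\beta=o(\varepsilon)$.

Fix a target in the trust region. By Lemma 1, the bias of (3) is at most $\bar W^{-\lambda}\mathbb EW^{1+\lambda}\le\beta$. Each summand lies in $[0,\bar W]$ and has second moment at most $\bar W^{1-\lambda}\mathbb EW^{1+\lambda}\le\beta\bar W$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

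$$
|\hat J-J|\le\beta+\sqrt{2\beta\bar Wx/N}+\bar Wx/N .
$$

Take $x=d\Lambda^{3/2}$, so that $\bar Wx/N=\varepsilon/\sqrt\Lambda$, and apply a union bound over $\Theta_0$. □

*Proof of Theorem 1.* Every point evaluated by the algorithm lies in the current trust region. With probability $1-o(1)$, Lemma 2 applies to each of the first $\lceil1/\varepsilon\rceil$ batches. We work on this event.

Every step gains at least $\varepsilon_0-o(\varepsilon)>0$. By the net property and Lemma 1, a step from $\theta$ also gains at least $G(\theta)-o(\varepsilon)$, and termination at $\theta$ implies $G(\theta)\le\varepsilon_0+o(\varepsilon)$. By the triangle inequality, every batch that ends without termination contains at least

$$
\frac{\sqrt{2\delta}-2}{1+\varepsilon^2}\ge(1-\alpha)r
$$

steps.

(a) The output has $G\le\varepsilon$. Each step gains at least $(1-2\alpha)\varepsilon$, and $J\in[0,1]$. So the number of batches is at most $1+1/((1-2\alpha)(1-\alpha)\varepsilon r)\le(1+4\alpha)/(\varepsilon r)$.

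(b) Termination implies $G<\Delta\varepsilon$, and hence a gap below $\Delta$. While the gap is at least $\Delta$, each step multiplies it by at most $1-(1-\alpha)\varepsilon$. The claim follows from $(1-\alpha)^2(1+4\alpha)\ge1$. □

### A.2 THE HARD INSTANCE

**Constants.** Set

$$
H=16\sqrt\Lambda,\qquad p=\lceil\Lambda^2\rceil,\qquad v=(1+5\alpha)r .
$$

Fix an integer $m\ge16$ with $4H/\sqrt m\le\alpha r$. It can be taken constant, because $r\asymp\sqrt\Lambda$.

The construction has two inputs, which are chosen in Section A.5. The first is an integer $n\asymp1/(\varepsilon r)$. Put $\bar\sigma=n+m/2$. The second is an increasing, $o(1)$-Lipschitz function $V:[0,\bar\sigma]\to[4\alpha,1-3\alpha]$.

**The gate.** Let

$$
z=\min(r,\sqrt{2\ell_\varepsilon}),\qquad \gamma=\varepsilon e^{z^2/2}\le1,\qquad g(x)=\gamma\,\mathbf 1\{x\ge(1+\alpha)r+z\}.
$$

Write $[s]$ for the projection of $s\in\mathbb R^p$ onto the ball of radius $\sqrt p+2H$.

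**Lemma 3.** *(i) If $X\sim\mathcal N(x,1)$ with $x\ge(1+2\alpha)r$, then $\mathbb Eg(X)\ge\varepsilon\Lambda^3$. In particular, $\gamma\ge\varepsilon\Lambda^3$.*

*(ii) Fix $s\in\mathbb R^p$, let $u$ be uniform on the unit sphere, and let $X=\langle u,[s]\rangle$. Then $\mathbb Eg(X)^2\le d/(N\Lambda^4)$ and $\Pr(X\ge H/2)\le N^{-8}$.*

*Proof.* (i) The expectation is at least $\gamma\bar\Phi(z-\alpha r)$. If $z\le\alpha r$, then $\gamma=1$, and this is at least $1/2\ge\varepsilon\Lambda^3$. Otherwise, use $\bar\Phi(y)\ge e^{-y^2/2}/(3+3y)$ with $y=z-\alpha r\in(0,r)$. Since $z^2-y^2\ge\alpha^2r^2$, we obtain at least $\varepsilon e^{\alpha^2r^2/2}/(3+3r)\ge\varepsilon\Lambda^3$.

(ii) In the first case of (2), $z=r$ and $r^2=\ell_N-2\ell_\varepsilon$. In the second, $\gamma=1$ and $r+z=\sqrt{2\ell_N}$. In both cases,

$$
\gamma^2e^{-(r+z)^2/2}=d/N. \tag{4}
$$

For a unit vector $e$ and $x\ge0$, we have $\Pr(\langle u,e\rangle\ge x)\le e^{-px^2/2}$ [Ball, 1997, Lemma 2.2]. As $H=o(\sqrt p)$, this gives $\Pr(X\ge x)\le e^{-(1-o(1))x^2/2}$. The tail claim follows. By (4), $\mathbb Eg(X)^2\le(d/N)e^{-\alpha r^2+o(\Lambda)}\le d/(N\Lambda^4)$. □

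**The reward of one copy.** Let $u_0\in\mathbb R^p$ be a known unit vector. Let $u_1,\dots,u_n$ be hidden unit vectors, called *keys*. A final state is a tuple $(s^0,\dots,s^n,Y,Y')$ with $s^k\in\mathbb R^p$ and $Y,Y'\in\mathbb R$. Put $X_k=\langle u_k,[s^k]\rangle$ and $h(x)=\min\{1,(x+2H)_+/(4H)\}$. Omitting indices outside $\{0,\dots,n\}$, define

$$
\Gamma=\mathbf 1\Big\{\max_kX_k\ge\tfrac H2\Big\},\qquad
\Gamma_l=\mathbf 1\Big\{\max_{l-m\le k\le l}X_k\ge\tfrac H2\Big\},\qquad
S=\sum_{l=0}^n\Gamma_l\,g(X_l)\sum_{k=l-m}^{l+1}h(X_k).
$$

The reward is Bernoulli with mean

$$
f=\alpha+\Gamma\big(\alpha+(1-4\alpha)\mathbf 1\{Y>0\}\big)+(1-\Gamma)\,\alpha\mathbf 1\{Y'>0\}+\frac{\min(S,m^3)}{\Lambda}\ \in[\alpha,1-\alpha].
$$

**The policy of one copy.** The parameter $\theta$ consists of a clock $\sigma\in[0,\bar\sigma]$ and vectors $w_0,\dots,w_{m-1}$ in the unit ball of $\mathbb R^p$. The final state will be Gaussian with identity covariance and mean $\mu(\theta)=(\mu_0,\dots,\mu_n,y,y')$.

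Let $\rho$ vanish outside $[0,m]$ and interpolate linearly between the points

$$
(0,0),\qquad(1,(1+3\alpha)r),\qquad(m/2,H),\qquad(m,0).
$$

It is unimodal. On $[1,m]$, its slopes have absolute value in $[H/m,4H/m]$. Set

$$
\rho_0=\rho(\max(\sigma,m/2)),\quad\mu_0=\rho_0u_0,\qquad\quad \rho_k=\rho(\sigma-k),\quad\mu_k=\rho_k\,w_{k\bmod m}\quad(k\ge1).
$$

Block $k$ is *active* if $\rho_k>0$. Active indices lie in $(\sigma-m,\sigma]$, so they use distinct vectors $w$. For every $\sigma$, some block has $\rho_k\ge7H/8$. Write $x_k=\langle u_k,\mu_k\rangle\le\rho_k$.

A *ridge point* at $\sigma$ is a parameter with $\mu_k=\rho_ku_k$ for all $k$. Suppose the clock moves, either along the ridge or with $w$ fixed. At most one block is on the first segment of $\rho$. Hence $(\mu_0,\dots,\mu_n)$ moves with speed at most

$$
(1+3\alpha)r+4H/\sqrt m\le(1+4\alpha)r. \tag{5}
$$

For independent variables $X_k\sim\mathcal N(x_k,1)$, let

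$$
\omega(\theta)=\Pr(\Gamma=1),\qquad \Sigma(\theta)=\mathbb E\min(S,m^3)/\Lambda .
$$

Both are nondecreasing in each $x_k$. Since $S=0$ when $\Gamma=0$, we have $\Sigma\le\omega m^3/\Lambda$.

Let $\Sigma^*(\sigma)$ be the value of $\Sigma$ on the ridge. It does not depend on the keys. By (5) and Pinsker's inequality, it is $O(r/\Lambda)$-Lipschitz. Define $y=y(\sigma)$ by

$$
\alpha+(1-4\alpha)\Phi(y)=A(\sigma):=V(\sigma)-\alpha-\Sigma^*(\sigma)\ \in[2\alpha,1-4\alpha].
$$

Then $\Phi(y)\in[\alpha,1-\alpha]$, so $y$ is bounded and $o(1)$-Lipschitz. Let $\bar D$ denote the Euclidean distance between the vectors $(\mu_0,\dots,\mu_n,y)$. In this distance, both clock motions above have speed at most $v$.

Let $\nu(\theta)$ be the infimum of the total $\bar D$-length of finite chains of parameters from $\theta$ to the zero parameter, with each link of length at most $1/4$. Then $|\nu(\theta)-\nu(\theta')|\le\bar D(\theta,\theta')$ whenever the right side is at most $1/4$.

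We have $\nu=O(H)$. Indeed, first shrink $w$ to zero, at cost at most $\sqrt mH$. Then lower the clock. While $\sigma\ge m$, only $y$ varies, and its range is a bounded interval, which a chain crosses at cost $O(1)$. The range $\sigma\le m$ costs $H+o(1)$.

Finally, define $y'=y'(\theta)$ by

$$
\alpha\Phi(y')=B(\theta):=\alpha/2-20\varepsilon\nu(\theta).
$$

Since $\varepsilon H\to0$, we have $y'=o(1)$ and $0\le B\le A-\alpha$. In particular, $|\mu(\theta)-\mu(\theta')|\le\bar D(\theta,\theta')+o(1)$.

**The MDP.** Take $M=\lfloor d/(1+mp)\rfloor\ge d/\Lambda^3$ copies, each with its own keys and its own parameter $\theta^{(j)}$. Leftover parameters are unused. The initial state consists of a uniform index $j\in\{1,\dots,M\}$ and the vector $s_0=0$. The index stays fixed, and

$$
s_{t+1}=s_t+a_t/\sqrt T,\qquad \pi_\theta(\cdot\mid j,s_t)=\mathcal N\big(\mu(\theta^{(j)})/\sqrt T,\ I\big).
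$$

The only reward is that of copy $j$ at $s_T$. Thus $J$ is the average of the values of the copies, and $D(\theta,\theta')=\max_j|\mu(\theta^{(j)})-\mu(\theta'^{(j)})|$.

After rescaling the clocks to $[0,1]$, the parameter set is a convex subset of $[-1,1]^d$, and $\mu$ is $O(1/\varepsilon)$-Lipschitz on it. So Assumption 1 holds. The policy class does not depend on the keys.

### A.3 THE LANDSCAPE OF ONE COPY

Write $s^k=\mu_k+Z_k$. Let $\mathcal E$ be the event that $|\langle u_k,Z_k\rangle|\le H/4$ and $|Z_k|\le\sqrt p+H$ for all $k$. Gaussian concentration gives $\Pr(\mathcal E^c)\le N^{-7}$. On $\mathcal E$ the projections do nothing. The value of the copy is therefore within $N^{-7}=o(\varepsilon)$ of

$$
F(\theta)=\alpha+\omega A+(1-\omega)B+\Sigma\ \le\ V(\sigma). \tag{6}
$$

The inequality uses $B\le A$ and $\Sigma\le\Sigma^*(\sigma)$.

On $\mathcal E$, only active blocks can have $X_k\ge H/2$. So at most $2m$ of the $\Gamma_l$ equal one, and $S\le2m(m+2)\le m^3$. The cap on $S$ is thus inactive on $\mathcal E$.

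Call block $k$ *aligned* if $|\mu_k-\rho_ku_k|\le\alpha/(2m)$. Call $\theta$ aligned if all its blocks are. Block $0$ and all inactive blocks are always aligned. A *unit move* is a change of parameter that moves $\mu$ by at most $1$.

**Lemma 4.** *The following hold for all keys.*

*(i) If $\theta$ is not aligned, some unit move increases $F$ by at least $2\varepsilon$.*

*(ii) If $\theta$ is aligned, then $F(\theta)\ge V(\sigma)-o(1)$. If also $\sigma\le\bar\sigma-1$, some unit move increases $F$ by at least $V(\sigma+\frac{1-\alpha}v)-V(\sigma)-o(\varepsilon)$. If instead $\sigma>\bar\sigma-1$, then $x_n\ge H/4$.*

*Proof.* (ii) An aligned parameter has some $x_k\ge3H/4$, so $\omega\ge1-N^{-8}$. This gives the first claim, and it gives $F\ge V-N^{-8}$ at ridge points. The ridge point at $\sigma+(1-\alpha)/v$ is within $\bar D$-distance $\alpha/2+1-\alpha$ of $\theta$. Moving there proves the second claim, by (6). If $\sigma>\bar\sigma-1$, then $\rho_n\ge3H/4$, which proves the third.

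(i) Let $j$ maximize $x_j$, and put $q=\bar\Phi(H/2-x_j)$. Then $q\le\omega\le mq+N^{-7}$. Write $F=\alpha+B+U$, where $U=\omega(A-B)+\Sigma$ satisfies $\alpha\omega\le U\le\omega$.

The ratio $\bar\Phi(x-\frac1{2m})/\bar\Phi(x)$ tends to infinity with $x$. Fix a constant $q_0\in(0,1/2)$ such that this ratio is at least $20m/\alpha$ whenever $\bar\Phi(x)\le q_0$.

*Case 1: $q\le\varepsilon/(2m)$.* Here $U\le\varepsilon$. Also $x_0\le H/2$, whereas $x_0=H$ at the zero parameter, so $\nu\ge H/2$. Follow a chain of length at most $\nu+1/20$ until the length traveled lies in $[1/4,1/2]$. This lowers $\nu$ by at least $1/5$ and raises $B$ by at least $4\varepsilon$. The gain in $F$ is at least $3\varepsilon$.

*Case 2: $\varepsilon/(2m)<q\le q_0$.* Here $H/4\le x_j\le H/2$. We claim that a move of $\bar D$-length at most $1/4$ raises $x_j$ by at least $1/(2m)$.

If $\rho_j\ge3H/4$, then $j\ge1$. Move $\mu_j$ a distance $1/4$ toward $\rho_ju_j$. The whole segment has length at most $2H$ and raises $x_j$ by at least $H/4$. So $x_j$ rises by at least $1/32\ge1/(2m)$.

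Otherwise, move the clock by $1/(4v)$ toward $j+m/2$. Then $\rho_j$ rises by at least $H/(4vm)$. Since $x_j/\rho_j\ge1/3$, the coordinate $x_j$ rises by at least $H/(12vm)\ge1/(2m)$.

After either move $U\ge20mq$, by the choice of $q_0$. Before the move $U\le2mq$. So $U$ rises by at least $18mq\ge9\varepsilon$, while $B$ falls by at most $5\varepsilon$.

*Case 3: $q>q_0$.* Here $\rho_j\ge x_j\ge H/4$. Let $k$ be the first block that is not aligned, and put $e=\rho_ku_k-\mu_k$. Since $|\mu_k|\le\rho_k$, we have $|e|^2\le2\rho_k(\rho_k-x_k)$. Move $\mu_k$ a distance $\alpha/(2m)$ along $e$. This raises $x_k$ by

$$
\frac\alpha{2m}\cdot\frac{\rho_k-x_k}{|e|}\ge\frac\alpha{2m}\cdot\frac{|e|}{2H}\ge\frac{\alpha^2}{8m^2H}.
$$

It leaves $A$ and all other $x_i$ unchanged, and it does not lower $\omega$. It changes $B$ by at most $\varepsilon$. It therefore suffices to show that $\Sigma$ rises by at least $3\varepsilon$.

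We first find $l$ such that $l-m\le k\le l+1$ and, before the move,

$$
\mathbb E[\Gamma_l\,g(X_l)]\ge q_0\,\varepsilon\Lambda^3. \tag{7}
$$

Both $j$ and $k$ are active, so $|j-k|<m$.

If $k\le j+1$, take $l=j$. Then $\Gamma_jg(X_j)\ge\gamma\mathbf 1\{X_j\ge H/2\}$, and Lemma 3(i) gives (7).

If $k>j+1$, take $l=k-1$. Then $1<\sigma-l<\sigma-j$, so unimodality gives $\rho_l\ge\min(\rho(1),\rho_j)=(1+3\alpha)r$. Block $l$ is aligned, so $x_l\ge(1+2\alpha)r$. Now $\Gamma_l\ge\mathbf 1\{X_j\ge H/2\}$, and $X_j$ is independent of $X_l$. Lemma 3(i) again gives (7).

Couple the two parameters using the same noise. No term of $S$ decreases. On $\mathcal E$, the cap is inactive and $X_k$ stays in the range where $h$ has slope $1/(4H)$. Hence $\Sigma$ rises by at least

$$
\frac1\Lambda\cdot\frac{\alpha^2}{32m^2H^2}\big(q_0\varepsilon\Lambda^3-N^{-7}\big)=\Omega(\varepsilon\Lambda)\ge3\varepsilon .\qquad\square
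$$

### A.4 ONE LINK PER BATCH

**Lemma 5.** *Draw all keys independently and uniformly from the unit sphere. Let $K\to\infty$ with $K\le1/\varepsilon$, and fix a copy. For every $K$-round algorithm, with probability $1-o(1)$ the output satisfies, in this copy,*

$$
x_k<H/4\quad\text{for all }k\ge(1+3\alpha)K. \tag{8}
$$

*The $o(1)$ term is uniform over algorithms and copies.*

*Proof.* Reveal to the learner the keys of all other copies, and which episodes will fall in the given copy. By the Chernoff bound, with probability $1-o(1)$ every batch has at most $N'=\min(N,2\Lambda^3N/d)$ such episodes. We condition on this information.

The dynamics do not depend on the keys, and rewards arrive only at the end of an episode. We may therefore let the learner choose up to $N'$ final states in each batch and then observe their rewards.

Say that a final state *hits* $k$ if $X_k\ge H/2$. Append a batch $K+1$ containing one state with $s^k=\sqrt p\,w_{k\bmod m}$, where $w$ is taken from the output. If the output has $x_k\ge H/4$ for some $k\ge1$, then this state has $X_k\ge\sqrt p/4\ge H/2$, so it hits $k$.

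Let $\kappa_i$ be the first batch with a hit at an index at least $i$, or $\infty$ if there is none. It suffices to show that $\kappa_{\lceil(1+3\alpha)K\rceil}>K+1$ with probability $1-o(1)$. Put $b=\lceil m/\alpha\rceil$. We first prove that, uniformly in $i\ge1$,

$$
\Pr(\kappa_{i+m+b}\ge\kappa_i+b)=1-o(1). \tag{9}
$$

*A reference process.* Let $f_k$ be obtained from $f$ by setting $X_l=-\infty$ for all $l>k$. It involves only the keys $u_1,\dots,u_k$. Run the same learner against the following modified rewards. Let $\kappa$ be the first batch with a hit in $[i,i+m]$. Batch $\beta$ uses the mean reward $f_{k_\beta}$, where

$$
k_\beta=\begin{cases}i+m,&\beta<\kappa,\\ i+m+1+\beta-\kappa,&\kappa\le\beta<\kappa+b,\end{cases}
$$

and $k_0=i+m$. Later batches use $f$. This is well defined, because hits are determined before rewards are drawn.

For $\beta<\kappa+b$, call the indices $l>k_{\beta-1}$ *fresh* at batch $\beta$. Neither the states of batch $\beta$ nor the level $k_\beta$ has used their keys. Conditionally on these and on the past, the fresh keys are therefore still uniform.

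By Lemma 3(ii), the probability of any fresh hit is at most $(K+1)N'nN^{-8}=o(1)$. If there is none, then $\kappa_i=\kappa$ and $\kappa_{i+m+b}\ge\kappa+b$. So (9) holds for the reference process.

*Comparison with the true process.* Consider a state in batch $\beta<\kappa+b$ that has no fresh hit.

If $\beta<\kappa$, it has no hit at any index at least $i$. Then $\Gamma_l=0$ for $l\ge i+m$, and so $f=f_{k_\beta}$.

If $\beta\ge\kappa$, all indices $l\ge k:=k_\beta$ are fresh. The indicator $\Gamma$ and the terms of $S$ with $l<k$ agree in $f$ and $f_k$. The terms with $l\ge k+m$ vanish. Therefore

$$
|f-f_k|\le(m+2)\sum_{l=k}^{k+m-1}g(X_l).
$$

By Lemma 3(ii), the right side has conditional mean square $O(d/(N\Lambda^4))$ under the reference process.

For $x,y\in[\alpha,1-\alpha]$, we have $D_{\rm KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le2(x-y)^2/\alpha$. Apply the chain rule to the joint law of the keys and the transcript. All expectations in it are taken under the reference process, so

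$$
D_{\rm KL}(\text{reference}\,\|\,\text{true})=O\Big(bN'\frac d{N\Lambda^4}+KN'nN^{-8}\Big)=o(1).
$$

Pinsker's inequality transfers (9) to the true process.

*Summing the delays.* Apply (9) at $i=1,\,1+(m+b),\,1+2(m+b),\dots$. There are $I=(1+3\alpha)K/(m+b)-O(1)$ complete segments before index $\lceil(1+3\alpha)K\rceil$. By Markov's inequality, with probability $1-o(1)$ the event in (9) holds for at least $(1-\alpha/2)I$ of them. Since $\kappa_i$ is nondecreasing in $i$, on this event

$$
\kappa_{\lceil(1+3\alpha)K\rceil}\ge(1-\alpha/2)\,bI\ge\frac{(1-\alpha/2)(1+3\alpha)}{1+\alpha}K-O(1)>K+1.\qquad\square
$$

### A.5 PROOF OF THEOREM 2

We may take $K=\lfloor x/(\varepsilon r)\rfloor$. By Lemma 5 and Markov's inequality, with probability $1-o(1)$ all but an $o(1)$ fraction of the copies satisfy (8). We show that the algorithm fails on this event. Averaging over the keys then gives a fixed MDP on which it succeeds with probability $o(1)$.

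Unit moves in all copies together form a step with $D\le1$. So $G$ is at least the average of the gains available in the individual copies.

(a) Choose $\alpha$ with $x\le1-19\alpha$. Set

$$
n=\Big\lfloor\frac{1-10\alpha}{\varepsilon v}\Big\rfloor,\qquad V(\sigma)=4\alpha+(1-7\alpha)\frac\sigma{\bar\sigma}.
$$

Since $(1+3\alpha)(1+5\alpha)(1-19\alpha)\le1-11\alpha$, we have $(1+3\alpha)K\le n$. A copy satisfying (8) thus has $x_n<H/4$. By Lemma 4, it has a unit move that gains either at least $2\varepsilon-o(\varepsilon)$, or at least

$$
\frac{(1-7\alpha)(1-\alpha)}{\bar\sigma v}-o(\varepsilon)\ge(1+2\alpha-o(1))\,\varepsilon .
$$

Leaving the other copies unchanged gives $G(\hat\theta)\ge(1+2\alpha-o(1))\varepsilon>\varepsilon$.

(b) Set

$$
n=\Big\lceil\frac{\ln(1/\alpha)}{\varepsilon v}\Big\rceil,\qquad V(\sigma)=1-3\alpha-(1-7\alpha)e^{-(1+3\alpha)\varepsilon v\sigma},
$$

and use this formula for all $\sigma\ge0$. By (6) and Lemma 4(ii),

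$$
J^*=V(\bar\sigma)+o(1)\ge1-4\alpha-o(1).
$$

We first check domination. A copy that is not aligned can gain $2\varepsilon-o(\varepsilon)$. An aligned copy with $\sigma>\bar\sigma-1$ has value $J^*-o(1)$. Any other aligned copy has value $V(\sigma)-o(1)$ and can gain

$$
\big(1-3\alpha-V(\sigma)\big)\big(1-e^{-(1+3\alpha)(1-\alpha)\varepsilon}\big)-o(\varepsilon).
$$

In all three cases, a copy of value $J_j$ can gain at least $(1+\alpha)\varepsilon(J^*-J_j)-o(\varepsilon)$. Averaging gives $G\ge(1+\alpha)\varepsilon(J^*-J)-o(\varepsilon)$. The instance is therefore $(\varepsilon,\Delta)$-dominated for all keys.

Now consider a copy satisfying (8). If all $x_k<H/4$, then $\omega=o(1)$, and its value is at most $2\alpha$. Otherwise some block $k<(1+3\alpha)K$ is active, so $\sigma\le(1+3\alpha)K+m$. By (6), in both cases its value is at most $V((1+3\alpha)K+m)+o(1)$. Hence

$$
J^*-J(\hat\theta)\ge(1-7\alpha)\exp\big(-(1+3\alpha)^2(1+5\alpha)x\big)-\alpha-o(1).
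$$

Since $e^{-x}>\Delta$, this exceeds $\Delta$ when $\alpha$ is chosen small enough. □

### A.6 PROOF OF THEOREM 4

Let $a_0,a_1\sim\mathcal N(\theta,1)$ be independent, with $|\theta|\le1/\varepsilon$, and let the state record $a_0$. Then $D=\sqrt2\,|\theta-\theta'|$, and Assumption 1 holds after rescaling $\theta$. Take the return

$$
R=\tfrac14+\tfrac12e^{-(a_0-a_1)^2/2}+\tfrac14\sin(8\varepsilon a_0)\in[0,1].
$$

Up to an additive constant, $J(\theta)=\frac14e^{-32\varepsilon^2}\sin(8\varepsilon\theta)$. If $|\theta|\le1/(16\varepsilon)$, increasing $\theta$ by $1/\sqrt2$ gains at least $(\sqrt2\cos\frac12-o(1))\varepsilon>\varepsilon$. So every $\varepsilon$-local optimum has $|\theta|>1/(16\varepsilon)$.

The quantity $L_\theta(\theta+h)-J(\theta)$ is the sum of the two changes in expected return obtained by shifting the mean of one action at a time. For $Y\sim\mathcal N(h,2)$, we have $\mathbb Ee^{-Y^2/2}=e^{-h^2/6}/\sqrt3$. Therefore

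$$
L_\theta(\theta+h)-J(\theta)\le-\tfrac1{\sqrt3}\big(1-e^{-h^2/6}\big)+\min\big(2\varepsilon|h|,\tfrac12\big).
$$

Suppose the left side is nonnegative. Then $1-e^{-h^2/6}\le\sqrt3/2$, so $h^2/6\le2.02$. On this range, $1-e^{-h^2/6}\ge0.42\,h^2/6$, which forces $|h|\le50\varepsilon$. Reaching $|\theta|>1/(16\varepsilon)$ therefore takes at least $1/(800\varepsilon^2)$ updates. □

## B ALGORITHM

**Algorithm 1.** Trajectory-level policy optimization with a stopping threshold

**Input:** net $\Theta_0$, initial $\theta\in\Theta_0$, batch size $N$, threshold $\delta$, tolerance $\varepsilon_0$.

1. Set $\theta_{\rm old}\leftarrow\theta$. Collect $N$ trajectories with $\pi_{\theta_{\rm old}}$ and form $\hat J$ by (3).
2. While $D(\theta_{\rm old},\theta)\le\sqrt{2\delta}-2$:
   - Let $\theta'$ maximize $\hat J$ over $\{\theta'\in\Theta_0:D(\theta,\theta')\le1+\varepsilon^2\}$.
   - If $\hat J(\theta')-\hat J(\theta)\le\varepsilon_0$, **return** $\theta$.
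   - Otherwise set $\theta\leftarrow\theta'$.
3. If the batch budget is exhausted, **return** $\theta$. Otherwise discard the batch and go to step 1.
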